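# RELAXED OPTIMAL CONTROL OF THE OBSTACLE PROBLEM: THE SHARP EXPONENT 3/5 FOR UNCONSTRAINED CONTROLS

Claude

*Autonomous unpublished manuscript*

Key Words: Obstacle Problem, Relaxation, Exact Penalization, State Constraints, Optimality Conditions.

AMS Subject Classification: 49J40, 49K20, 49M20, 35R35.

**Abstract**

In the optimal control of the obstacle problem, Bergounioux and Tiba replaced the complementarity condition $(y,\xi)=0$ by $(y,\xi)\le\alpha$ and left open the behaviour of the optimality system as $\alpha\to0$. We study this limit for the Laplacian in dimension $n\ge2$. For unconstrained controls and bounded data, the relaxation changes the optimal value by $O(\alpha^{3/5})$. For $n\le3$, an upper state bound lying uniformly above the obstacle is allowed. No regularity of the free boundary, strict complementarity or second order condition is assumed. Under the same hypotheses we obtain a necessary condition that strong stationarity does not imply: the Kuhn–Tucker system, which need not have an exact multiplier, is satisfied by every $\lambda>0$ up to a residual $O(\lambda^{-3/4})$ as $\lambda\to\infty$. Both exponents are optimal for every $n\ge2$. With general convex control constraints the optimal exponent for the value is $1/2$.

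## 1 Introduction

This paper determines what is lost when complementarity is relaxed in the optimal control of the obstacle problem. Optimality conditions for this problem go back to Mignot [11] and Mignot and Puel [12]. For control constraints see G. Wachsmuth [17], and for state constraints Neitzel and G. Wachsmuth [13].

The relaxation comes from Bergounioux [2] and Bergounioux and Tiba [4]. In [4] a multiplier $\lambda_\alpha$ is found for each relaxation parameter $\alpha>0$, with a bound of order $\alpha^{-1}$ that is too weak to let $\alpha\to0$. Bergounioux and Mignot [3] then showed that the limit problem may have no such multiplier. In finite dimension, by contrast, standard regularity and second order conditions give a multiplier and an exact linear penalty (Ralph and Wright [14]).

Hintermüller and Kopacka [8] and Hintermüller, Löbhard and Tber [9] proved convergence to stationary points for a regularized relaxation and for a penalization. Schiela and D. Wachsmuth [15] obtained rates for a different method, the smoothing of the state equation. For the relaxation of [4] we know of no published rate better than the elementary $\alpha^{1/2}$.

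The problem $(\mathcal P)$ is

$$\min\Big\{J(y,u)=\frac12\int_\Omega(y-y_d)^2dx+\frac M2\int_\Omega u^2dx\Big\}\tag{1.1}$$

over the triples $[y,u,\xi]\in H^1_0(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)$ such that

$$Ay=u+f+\xi,\qquad y\ge0,\qquad \xi\ge0,\tag{1.2}$$

$$u\in U_{ad},\qquad y\le y_b\ \text{ a.e.},\tag{1.3}$$

$$\langle\xi,y\rangle=0.\tag{1.4}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a smooth bounded domain, $A=-\Delta$, $M>0$ and $f,y_d\in L^2(\Omega)$. The set $U_{ad}\subset L^2(\Omega)$ is nonempty, closed and convex, and $y_b:\Omega\to[0,+\infty]$ is measurable. We assume that an admissible triple exists, which is automatic if $y_b\equiv+\infty$ or $U_{ad}=L^2(\Omega)$.

The relaxed problem $(\mathcal P_\alpha)$ has $\langle\xi,y\rangle\le\alpha$ in place of (1.4). Its value is $V(\alpha)$, so that $V(0)$ is the value of $(\mathcal P)$. We also use the penalized value

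$$W(\lambda)=\min\{J(y,u)+\lambda\langle\xi,y\rangle\ :\ (1.2),(1.3)\},\qquad\lambda>0.\tag{1.5}$$

All these minima are attained. Indeed $\langle\xi,y\rangle=\int_\Omega|\nabla y|^2-\int_\Omega(u+f)y$, so minimizing sequences are bounded and this term is sequentially weakly lower semicontinuous.

Our main results hold under the following hypothesis.

**(H)** *$U_{ad}=L^2(\Omega)$, $y_d\in L^\infty(\Omega)$, and $f\in L^p(\Omega)$ with $p\ge2$, $p>n/2$. Either $y_b\equiv+\infty$, or $n\le3$ and $y_b\ge b$ for a constant $b>0$.*

Under (H) we prove that

$$0\le V(0)-V(\alpha)\le C\alpha^{3/5}\qquad\forall\alpha>0,\tag{1.6}$$

and that every solution of $(\mathcal P)$ satisfies

$$\|(Mu^*-\lambda y^*)_+\|_{L^2(\Omega)}\le C\lambda^{-3/4}\qquad\forall\lambda>0.\tag{1.7}$$

A multiplier for (1.4) would make the left side of (1.7) vanish. Neither exponent can be improved, even for a unique solution with quadratic growth.

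In [4], $\xi$ is also confined to a large ball of $L^2(\Omega)$. If this ball admits a solution of $(\mathcal P)$, the resulting value lies between $V(\alpha)$ and $V(0)$. Our examples respect such a bound, so (1.6) and its sharpness hold for that formulation too.

In section 2 we pass to the limit in the relaxed optimality system. We also show that a relaxed optimal state with a nonzero multiplier is exactly the midpoint of two solutions of the obstacle problem. Their loads contain a measure produced by the sign changes of the adjoint state. In section 3 we estimate this measure by a two-phase monotonicity formula and obtain (1.6) and (1.7). Section 4 proves sharpness.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_i$, $\|\cdot\|_\infty$ for the norms of $H^i(\Omega)$, $L^\infty(\Omega)$. We set $v_\pm=\max(\pm v,0)$ and $B_r=B(0,r)$. Functions on $\Omega$ are extended by zero.

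For $F\in H^{-1}(\Omega)$, let $S(F)$ be the unique $y\in H^1_0(\Omega)$ with $y\ge0$, $Ay-F\ge0$ and $\langle Ay-F,y\rangle=0$. The map $S$ is positively homogeneous, and the following facts are classical (see [10]):

$$\|S(F)-S(F')\|_1\le C\|F-F'\|_{-1},\qquad \|S(F)-S(F')\|_\infty\le2\|A^{-1}(F-F')\|_\infty,\tag{1.8}$$

$$\|S(F)\|_2\le C\|F\|,\qquad S(F)\le A^{-1}F_+\qquad\text{if }F\in L^2(\Omega),\tag{1.9}$$

$$S(F)\le y,\qquad\|\nabla(y-S(F))\|^2\le\langle\xi,y\rangle\qquad\text{if }y\ge0,\ \xi=Ay-F\ge0.\tag{1.10}$$

The second estimate in (1.8) is the uniform stability with respect to the obstacle, since $S(F)-A^{-1}F$ solves the problem with zero load and obstacle $-A^{-1}F$.

For a function or measure $w$, let $w^{[r]}(x)$ be its mean over $B(x,r)$. If $\Gamma$ is the fundamental solution of $-\Delta$, the kernel $E_r=\Gamma-\Gamma^{[r]}$ vanishes outside $B_r$, and

$$E_r(x)=\frac1{n|B_1|}\int_{|x|}^r t^{1-n}\Big(1-\frac{t^n}{r^n}\Big)dt\quad(|x|<r),\qquad w-w^{[r]}=E_r*(-\Delta w).\tag{1.11}$$

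## 2 The Relaxed Optimality System

In this section $y_b\equiv+\infty$, and $U_{ad}$ is any nonempty closed convex set. We first obtain the system (2.22)–(2.25) of [4], without the bound on $\xi$ and with an adjoint state in $H^1_0(\Omega)$.

**Theorem 2.1** *Let $\alpha>0$, let $[y,u,\xi]$ solve $(\mathcal P_\alpha)$, and put $g=y_d-y$. There are $\lambda\ge0$, $q\in H^1_0(\Omega)$ and $\zeta\in H^{-1}(\Omega)$ such that*

$$Aq=g-\lambda\xi+\zeta,\tag{2.1}$$

$$\zeta\ge0,\qquad\langle\zeta,y\rangle=0,\tag{2.2}$$

$$q\le\lambda y,\qquad\langle\xi,\lambda y-q\rangle=0,\tag{2.3}$$

$$(Mu-q,v-u)\ge0\quad\forall v\in U_{ad},\qquad\lambda(\langle\xi,y\rangle-\alpha)=0.\tag{2.4}$$

*Proof.-* We use the multiplier rule of Zowe and Kurcyusz [18]. Consider a $C^1$ problem in Banach spaces with constraints $x\in\mathcal C$, $G(x)\in\mathcal K$, where $\mathcal C$ is closed and convex and $\mathcal K$ is a closed convex cone. A multiplier exists at a minimizer $x$ if $G'(x)\,\mathbb R_+(\mathcal C-x)-\mathbb R_+(\mathcal K-G(x))$ is the whole space.

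Take $\mathcal C=\{y\ge0,\ u\in U_{ad},\ \xi\ge0\}$, $G=[Ay-u-f-\xi,\ \langle\xi,y\rangle-\alpha]$ and $\mathcal K=\{0\}\times\mathbb R_-$. For $\phi\in H^{-1}(\Omega)$, the first component of $G'$ maps the admissible direction $[S(\phi),0,AS(\phi)-\phi]$ to $\phi$ (compare [4, Theorem 2.5]). This is enough if $\langle\xi,y\rangle<\alpha$.

If $\langle\xi,y\rangle=\alpha$, let $y_0=S(u+f)$ and $\xi_0=Ay_0-u-f$. Then $G'$ maps $[y_0-y,0,\xi_0-\xi]$ to $[0,-\alpha-\|\nabla(y-y_0)\|^2]$, so the condition holds again. Relations (2.1)–(2.4) express the stationarity on $\mathcal C$ of $J+\langle Ay-u-f-\xi,q\rangle+\lambda\langle\xi,y\rangle$, together with complementary slackness. ∎

The next result is the basis of the paper.

**Theorem 2.2** *Let $F,g\in L^2(\Omega)$, $y,q\in H^1_0(\Omega)$, $\zeta\in H^{-1}(\Omega)$ and $\lambda\ge0$. Suppose that $y\ge0$, that $\xi=Ay-F\ge0$, and that (2.1)–(2.3) hold. Then*

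$$\langle\zeta,q_+\rangle=\langle\xi,q_-\rangle=0,\qquad\|\nabla q\|^2+\lambda^2\langle\xi,y\rangle\le(g,q),\tag{2.5}$$

$$g_++\Delta q_+\ge0,\qquad g_-+\Delta q_-\ge0\qquad\text{in }\mathcal D'(\mathbb R^n).\tag{2.6}$$

*Let $\nu_1,\nu_2$ be the restrictions to $\Omega$ of the two measures in (2.6), and let $\sigma=\nu_1\wedge\nu_2$ be their infimum. Suppose that $\lambda>0$, and let $\chi\in C^\infty(\overline\Omega)$ satisfy $0\le\chi\le1$ and $\chi\xi=\xi$, for instance $\chi\equiv1$. Then*

$$y\pm\frac{\chi q_+}{\lambda}=S\Big(F\pm\frac k\lambda\Big),\qquad k=\chi g_+-2\nabla\chi\cdot\nabla q_+-q_+\Delta\chi-\chi\sigma.\tag{2.7}$$

*Proof.-* We have $0\le q_+\le\lambda y$ and $0\le q_-\le\lambda y-q$, which gives the equalities in (2.5). The inequality follows by testing (2.1) with $q$.

Let $0\le\varphi\in C_c^\infty(\mathbb R^n)$ and $\psi=\min(q_+/\varepsilon,\varphi)\in H^1_0(\Omega)$. Then $\langle\zeta,\psi\rangle=0$, and (2.1) gives

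$$\int_{\{q_+>\varepsilon\varphi\}}\nabla q_+\cdot\nabla\varphi\le\int_\Omega\nabla q\cdot\nabla\psi\le(g_+,\varphi).$$

Letting $\varepsilon\to0$ proves the first inequality in (2.6). The second is obtained in the same way from $-q$, using $\langle\xi,q_-\rangle=0$.

Nonnegative elements of $H^{-1}(\Omega)$ are Radon measures, and a nonnegative measure dominated by one of them belongs to $H^{-1}(\Omega)$. By (2.1), $\nu_1-\nu_2=\lambda\xi-\zeta$. The positive part $\beta$ of this measure therefore has two expressions:

$$\beta=\nu_1-\sigma=\lambda\xi-(\lambda\xi)\wedge\zeta.$$

The first gives $Aq_+=g_+-\sigma-\beta$. The second gives $0\le\beta\le\lambda\xi$ and $\lambda\xi-\beta\le\zeta$. In particular $\chi\beta=\beta$, so

$$A\Big(y\pm\frac{\chi q_+}\lambda\Big)=F\pm\frac k\lambda+\Big(\xi\mp\frac\beta\lambda\Big).$$

It remains to check the signs and the complementarity.

For the upper sign, $0\le y+\chi q_+/\lambda\le2y$ and $0\le\xi-\beta/\lambda\le\zeta/\lambda$. Their pairing vanishes by (2.2).

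For the lower sign, $y-\chi q_+/\lambda\ge0$ and $0\le\xi+\beta/\lambda\le2\xi$. Their pairing vanishes because $\langle\xi,\lambda y-\chi q_+\rangle=\langle\xi,\lambda y-q\rangle=0$. ∎

We can now let $\alpha\to0$ in the optimality system.

**Theorem 2.3** *Let $[y_\alpha,u_\alpha,\xi_\alpha]$ solve $(\mathcal P_\alpha)$, with multipliers $\lambda_\alpha,q_\alpha,\zeta_\alpha$. Then $\lambda_\alpha\le C\alpha^{-1/2}$ and $V(0)-V(\alpha)\le C\alpha^{1/2}$. Along a subsequence of any sequence $\alpha\to0$, the triples converge strongly to a solution $[y^*,u^*,\xi^*]$ of $(\mathcal P)$, $q_\alpha\rightharpoonup q^*$ in $H^1_0(\Omega)$, and $\mu_\alpha=\lambda_\alpha\xi_\alpha-\zeta_\alpha\rightharpoonup\mu^*$ in $H^{-1}(\Omega)$. The limits satisfy*

$$Aq^*+\mu^*=y_d-y^*,\qquad(Mu^*-q^*,v-u^*)\ge0\quad\forall v\in U_{ad},\qquad\langle\xi^*,|q^*|\rangle=0,$$

$$\langle\mu^*,w\rangle=0\quad\forall w\in H^1_0(\Omega),\ 0\le w\le y^*,\qquad\langle\mu^*,\varphi q^*\rangle\ge0\quad\forall\varphi\in C^1(\overline\Omega),\ \varphi\ge0.$$

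*Proof.-* Since $V(\alpha)\le V(0)$, both $y_\alpha$ and $u_\alpha$ are bounded in $L^2(\Omega)$. By (2.4) and (2.5), $\|\nabla q_\alpha\|^2+\lambda_\alpha^2\alpha\le C$. By (1.10), $\|y_\alpha-S(u_\alpha+f)\|_1\le C\sqrt\alpha$, which gives the estimate on $V$.

If $u_\alpha\rightharpoonup u^*$, the last bound and (1.8) show that $y_\alpha\to y^*=S(u^*+f)$ in $H^1_0(\Omega)$. Lower semicontinuity shows that the limit is optimal and that $\|u_\alpha\|\to\|u^*\|$. Hence the triples converge strongly, and the first two relations follow.

By (2.3)–(2.5), $\langle\xi_\alpha,|q_\alpha|\rangle=\lambda_\alpha\alpha\to0$. This gives the third relation, since $|q_\alpha|\rightharpoonup|q^*|$ in $H^1_0(\Omega)$. For the fourth, $w_\alpha=\min(w,y_\alpha)\to w$ in $H^1_0(\Omega)$ and $0\le\langle\mu_\alpha,w_\alpha\rangle\le\lambda_\alpha\alpha$. Finally, by (2.5),

$$0\le\langle\mu_\alpha,\varphi q_\alpha\rangle=(y_d-y_\alpha,\varphi q_\alpha)-\int_\Omega\varphi|\nabla q_\alpha|^2-\int_\Omega q_\alpha\nabla q_\alpha\cdot\nabla\varphi,$$

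and we take the upper limit. ∎

**Remark 2.1** *The limit system is the known system of C-stationarity [17]; compare the limit passage in [8]. With control constraints, both estimates in Theorem 2.3 are optimal. Take $U_{ad}=\{0\}$, $f=0$, $y_d=1$. The states $tA^{-1}1$ show that $V(0)-V(\alpha)\ge c\sqrt\alpha$ for small $\alpha$. Testing (2.1) with $y_\alpha$ then gives $2\lambda_\alpha\alpha=(1-y_\alpha,y_\alpha)\ge c'\sqrt\alpha$.*

## 3 Error Estimates and Optimality Conditions with State Constraints

We now assume (H). The constants depend only on $\Omega$, $M$, $p$, $b$ and on bounds for $\|f\|_{L^p}$ and $\|y_d\|_\infty$. The triple $[0,-f,0]$ is admissible, so

$$0\le W(\lambda)\le V(0)\le C.\tag{3.1}$$

As in [13], we penalize the state constraint. For $\gamma>0$ let $J_\gamma(y,u)=J(y,u)+\frac\gamma2\|(y-y_b)_+\|^2$, and consider

$$\min\{J_\gamma(y,u)+\lambda\langle\xi,y\rangle\ :\ (1.2)\}.\tag{3.2}$$

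This minimum is attained and is at most $W(\lambda)$.

We shall use the extension by Caffarelli, Jerison and Kenig [6] of the formula of Alt, Caffarelli and Friedman [1]. Velichkov [16] showed that it needs no continuity assumption. If $v_1,v_2\in H^1(B_2)$ are nonnegative, $v_1v_2=0$ a.e. and $\Delta v_i\ge-1$, then

$$\prod_{i=1}^2\frac1{r^2}\int_{B_r}\frac{|\nabla v_i|^2}{|x|^{n-2}}dx\le C_n\Big(1+\int_{B_2}(v_1^2+v_2^2)dx\Big)^2,\qquad0<r\le1.\tag{3.3}$$

The use of (3.3) to bound the Laplacian of a function on its zero set is familiar in shape optimization (Briançon, Hayouni and Pierre [5]).

**Theorem 3.1** *Under (H), there are $\lambda_0\ge1$ and $C$, independent of $\gamma$, with the following property. If $\lambda\ge\lambda_0$ and $[y,u,\xi]$ solves (3.2), there is $\hat u\in L^2(\Omega)$ such that*

$$J_\gamma(S(\hat u+f),\hat u)\le J_\gamma(y,u)+C\lambda^{-3/2}.$$

*Proof.-* *Step 1: uniform bounds.* The multiplier rule used in Theorem 2.1, now with the state equation as the only component of $G$, gives (2.1)–(2.3) with

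$$q=Mu,\qquad g=y_d-y-\gamma(y-y_b)_+.$$

We have $\|y\|+\|q\|\le C$ by (3.1). Since $y\ge0$, relation (2.6) gives $Aq_+\le g_+\le\|y_d\|_\infty$. Hence

$$\|q_+\|_\infty+\|\nabla q_+\|\le C.\tag{3.4}$$

Put $F=u+f$, $y_0=S(F)$ and $m=\|q_+\|_\infty/\lambda\le C/\lambda$. As $F_+\le C+|f|$ and $p>n/2$, (1.9) gives $y_0\le C$.

From $(y-m)_+\le y-q/\lambda$ and (2.3) we get

$$\langle\xi,(y-m)_+\rangle=0.\tag{3.5}$$

Test $A(y-y_0)\le\xi$ with $(y-y_0-m)_+$, which is at most $(y-m)_+$. Together with (1.10), this yields $y_0\le y\le y_0+m$.

*Step 2: a cut-off function.* If $y_b\equiv+\infty$, take $\chi\equiv1$ and $r_0=\lambda_0=1$.

Otherwise $n\le3$, and (1.9) bounds a Hölder norm of $y_0$ on $\mathbb R^n$. So there is $r_0>0$, depending only on the data, such that $|y_0(x)-y_0(x')|\le b/8$ whenever $|x-x'|\le5r_0$. Let $\chi$ be the indicator of $\{y_0\le b/4\}\subset\mathbb R^n$, mollified at scale $r_0$. Choose $\lambda_0$ so that $m\le b/16$.

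Where $\chi<1$ we have $y_0>b/8$, so $y-m\ge b/16$. Thus (3.5) gives $\chi\xi=\xi$. Within distance $4r_0$ of $\operatorname{supp}\chi$ we have $y+m\le y_0+2m\le b/2$, so the term containing $\gamma$ vanishes there.

In both cases $\|\chi\|_{C^2}\le C$, $\chi\xi=\xi$, and

$$|g|\le C\quad\text{on }B(x,4r_0),\qquad\forall x\in\operatorname{supp}\chi.\tag{3.6}$$

*Step 3: the density of $\sigma$.* Let $x\in\operatorname{supp}\chi$ and $r\le r_0$. By (2.6), (3.6) and $\|q\|\le C$, we may apply (3.3) to $q_+$ and $q_-$ after rescaling $B(x,4r_0)$ to $B_2$. For at least one of the two signs it gives

$$\int_{B(x,2r)}|\nabla q_\pm|^2\le Cr^n.$$

Take $\varphi\in C_c^\infty(B(x,2r))$ with $0\le\varphi\le1$, $\varphi=1$ on $B(x,r)$ and $|\nabla\varphi|\le2/r$. The measure $\sigma$ lies below both measures in (2.6), so we may use that sign:

$$\sigma(B(x,r))\le\int g_\pm\varphi-\int\nabla q_\pm\cdot\nabla\varphi\le Cr^{n-1}.$$

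Let $\tau=\chi\sigma$, extended by zero outside $\Omega$. Since $\Omega$ is bounded, a covering argument gives

$$\tau(\mathbb R^n)\le C,\qquad\tau(B(x,r))\le Cr^{n-1}\qquad\forall x\in\mathbb R^n,\ r>0.\tag{3.7}$$

*Step 4: smoothing.* Let $0<\delta\le1$. By (3.7), the function $\tau^{[\delta]}$ is bounded by $C/\delta$ and has integral at most $C$. So $\|\tau^{[\delta]}\|^2\le C/\delta$.

The function $e=E_\delta*\tau$ satisfies $-\Delta e=\tau-\tau^{[\delta]}$. By (1.11) and (3.7),

$$0\le e(x)\le C\int_0^\delta t^{1-n}\,\tau(B(x,t))\,dt\le C\delta.$$

It belongs to $H^1(\mathbb R^n)$, being bounded and compactly supported with a finite measure as its Laplacian. The maximum principle for the harmonic function $e-A^{-1}(\tau-\tau^{[\delta]})$ in $\Omega$ gives $\|A^{-1}(\tau-\tau^{[\delta]})\|_\infty\le C\delta$.

With $k$ from (2.7), set $h=k+\tau-\tau^{[\delta]}$. By (3.4), $h\in L^2(\Omega)$ and $\|h\|^2\le C/\delta$. By (2.7) and (1.8), the states $y^\pm=S(F\pm h/\lambda)$ satisfy

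$$\|y^\pm-(y\pm\chi q_+/\lambda)\|_\infty\le\eta,\qquad\eta=C\delta/\lambda.\tag{3.8}$$

*Step 5: comparison of costs.* The first order terms cancel in the mean over the two signs:

$$\frac12\sum_\pm J\Big(y\pm\frac{\chi q_+}\lambda,\ u\pm\frac h\lambda\Big)=J(y,u)+\frac{\|\chi q_+\|^2+M\|h\|^2}{2\lambda^2}.$$

Choose $\delta=\lambda^{-1/2}$. For one of the signs, which we now fix,

$$J\Big(y^\pm,u\pm\frac h\lambda\Big)\le J(y,u)+\frac C{\lambda^2\delta}+\frac{C\delta}\lambda\le J(y,u)+C\lambda^{-3/2}.$$

This ends the proof if $y_b\equiv+\infty$.

Otherwise, Step 2 and (3.8) give $y^\pm\le\max(y,b)+\eta$. Put $\theta=b/(b+\eta)$ and $\hat u=\theta(F\pm h/\lambda)-f$. Then

$$S(\hat u+f)=\theta y^\pm\le\max(y,b).$$

So the term containing $\gamma$ is no larger for this state than for $y$. The scaling changes $J$ by at most $C\eta\le C\lambda^{-3/2}$. ∎

**Theorem 3.2** *Under (H), for all $\lambda>0$ and $\alpha>0$,*

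$$0\le V(0)-W(\lambda)\le C\lambda^{-3/2},\qquad0\le V(0)-V(\alpha)\le C\alpha^{3/5}.\tag{3.9}$$

*Every solution of (1.5) satisfies $\langle\xi,y\rangle\le C\lambda^{-5/2}$. For $L$ large enough, the minimizers of $J+L\langle\xi,y\rangle^{3/5}$ under (1.2), (1.3) are exactly the solutions of $(\mathcal P)$.*

*Proof.-* For $\lambda\le\lambda_0$ the first estimate follows from (3.1). For $\lambda\ge\lambda_0$, Theorem 3.1 provides controls $\hat u_\gamma$ with

$$J_\gamma(S(\hat u_\gamma+f),\hat u_\gamma)\le W(\lambda)+C\lambda^{-3/2}.$$

Let $\gamma\to\infty$. A subsequence of $\hat u_\gamma$ converges weakly in $L^2(\Omega)$, and the states converge strongly by (1.8). The limit state satisfies $y\le y_b$, and lower semicontinuity gives $V(0)\le W(\lambda)+C\lambda^{-3/2}$.

Since $W(\lambda)\le V(\alpha)+\lambda\alpha$, the choice $\lambda=\alpha^{-2/5}$ proves the second estimate.

A solution of (1.5) satisfies $\frac\lambda2\langle\xi,y\rangle\le W(\lambda)-W(\lambda/2)\le C\lambda^{-3/2}$.

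Finally, every triple satisfying (1.2), (1.3) has $J\ge V(\langle\xi,y\rangle)\ge V(0)-C\langle\xi,y\rangle^{3/5}$. So any $L>C$ makes the penalty exact. ∎

We now return to the unrelaxed problem. With zero right-hand sides, the relations below are its Kuhn–Tucker system in the spaces of [4], with the state constraint included.

**Theorem 3.3** *Assume (H), let $[y^*,u^*,\xi^*]$ solve $(\mathcal P)$, and put $q^*=Mu^*$. For every $\lambda>0$, with $\varepsilon=\lambda^{-3/4}$,*

$$\|(q^*-\lambda y^*)_+\|\le C\varepsilon,\tag{3.10}$$

*and, for every $y\in H^2(\Omega)\cap H^1_0(\Omega)$ with $0\le y\le y_b$,*

$$(y^*-y_d+\lambda\xi^*,y-y^*)+(q^*,A(y-y^*))\ge-C\varepsilon\,(\|y-y^*\|_2+\varepsilon).\tag{3.11}$$

*If $n\le3$, the same holds for solutions that are only locally optimal in $L^2(\Omega)$, with $C$ depending on the solution.*

*Proof.-* Let $w=(q^*-\lambda y^*)_+/M$. Using the triple $[y^*,u^*-w,\xi^*+w]$ in (1.5), we find $W(\lambda)\le V(0)-\frac M2\|w\|^2$. With (3.9) this proves (3.10).

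Let $z=y-y^*$ and let $\Lambda$ be the left side of (3.11). For $0<t\le1$, the triple $[y^*+tz,u^*+tAz,\xi^*]$ satisfies (1.2), (1.3). Hence $t\Lambda+Ct^2\|z\|_2^2\ge-C\varepsilon^2$. Taking $t=\varepsilon/(\varepsilon+\|z\|_2)$ gives (3.11).

For $\kappa>-M$, consider the cost $J+\frac\kappa2\|u-u^*\|^2$. The substitution $v=u-\frac\kappa{M+\kappa}u^*$ brings it to the form (1.1), up to an additive constant, with data

$$M+\kappa\qquad\text{and}\qquad f+\frac\kappa{M+\kappa}u^*.\tag{3.12}$$

It leaves $y^*$, $\xi^*$ and $q^*$ unchanged. For $n\le3$ the new data satisfy (H) with $p=2$. Since $J\ge0$, a local solution becomes a global one when $\kappa$ is large. ∎

**Remark 3.1** *Condition (3.10) does not follow from strong stationarity in the sense of [12]. Let $y^*\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$, be positive in $\Omega\setminus\{x_0\}$, and equal $e^{-1/|x-x_0|}$ near $x_0\in\Omega$. Put $Mu^*=A^{-1}1$, $f=Ay^*-u^*$ and $y_d=y^*+1$. The contact set has zero capacity and $Aq^*=y_d-y^*$, so the pair is strongly stationary. Yet $\|(q^*-\lambda y^*)_+\|^2\ge c(\log\lambda)^{-n}$ for large $\lambda$. A related effect of a single contact point was found by Christof and G. Wachsmuth [7].*

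*With the convex state constraint $y\in\{y^*\}$ this pair becomes optimal. Moving $u^*$ into $\xi$ on the ball around $x_0$ where $y^*\le\alpha$ then lowers the cost by at least $c|\log\alpha|^{-n}$. So no power rate holds for arbitrary convex state constraints.*

**Remark 3.2** *Assume (H) with $y_b\equiv+\infty$. Then $\lambda_\alpha$ is of order at most $\alpha^{-2/5}$ for most $\alpha$. Indeed, let $0<\lambda'<\lambda_\alpha$. By (2.3), $w=(q_\alpha-\lambda'y_\alpha)_+$ is not zero and $(w,y_\alpha)>0$. The triples $[y_\alpha,u_\alpha-tw,\xi_\alpha+tw]$ give*

$$V(\alpha+t(w,y_\alpha))\le V(\alpha)-\lambda't(w,y_\alpha)+O(t^2).$$

*So $\lambda_\alpha\le-V'(\alpha)$ wherever the monotone function $V$ is differentiable. By (3.9), $\lambda_\alpha\le N\bar\alpha^{-2/5}$ for all $\alpha\in(0,\bar\alpha)$ outside a set of measure at most $C\bar\alpha/N$.*

**Remark 3.3** *Assume (H), $n\le3$, and $J(y,u)\ge V(0)+c\|u-u^*\|^2$ on the admissible set of $(\mathcal P)$, where $u^*$ is optimal and $c>0$. Theorem 3.2, applied to (3.12) with a small $\kappa<0$, gives $\|u_\alpha-u^*\|\le C\alpha^{3/10}$. We do not claim that this last exponent is optimal.*

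## 4 Sharpness of the Exponents

We construct optimal states that come within $\rho^3$ of the obstacle on a set of measure of order $\rho$, on which the control is positive and of order $\rho$. In the relaxed problem the obstacle can take over the work of the control on this set. In the original problem the state would first have to be pushed down to the obstacle. The construction ensures that doing so lifts the state in a neighbouring layer, at a cost that offsets the gain.

**Theorem 4.1** *Let $B\subset\mathbb R^n$, $n\ge2$, be an open ball and let $\varepsilon>0$. There is $c\in(0,1)$ such that, for every small enough $\rho>0$, there are a set $P\subset B$ and functions $\bar y,q\in C^{1,1}$, $g,\mu\in L^\infty$, compactly supported in $B$, with*

$$\bar y\ge0,\qquad\mu\bar y=0,\qquad-\Delta q+\mu=g,\qquad|\Delta\bar y|,\ |q|,\ |g|\le1,\tag{4.1}$$

$$c\rho\le|P|\le\rho,\qquad\bar y\le\rho^3\ \text{ and }\ c\rho\le q\le\rho\ \text{ on }P.\tag{4.2}$$

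*Moreover, if $y\in H^2(B)$ and $\xi,h\in L^2(B)$ satisfy $y\ge0$, $\xi\ge0$, $y\xi=0$ and $-\Delta(y-\bar y)=h+\xi$, then*

$$\int_B(\mu y+q\xi)\le\varepsilon\,\mathcal E,\qquad\mathcal E=\|h\|^2_{L^2(B)}+\|y-\bar y\|^2_{H^1(B)}.\tag{4.3}$$

*Proof.-* It is enough to obtain all the bounds up to factors independent of $\rho$. Indeed, multiplying $\bar y$ by a small $a>0$ divides the constant in (4.3) by $a$. We can then multiply $q,\mu,g$ by another small constant and shrink $P$. After a dilation we may therefore take $B=B_3$.

*Step 1: construction.* Put $s=1-|x|$. Define $Q\in C^{1,1}(\mathbb R)$ by

$$Q(t)=t-2\rho\quad\text{for }t\ge-6\rho,\qquad Q''=-\rho^{-1}\mathbf 1_{(-10\rho,-6\rho)}.$$

Then $1\le Q'\le5$. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]$. Set

$$q=\psi(s)Q(s),\qquad\mu=Q''(s),\qquad g=-\Delta q+\mu.$$

The terms $Q''$ cancel in $g$, so $q$ and $g$ are bounded independently of $\rho$.

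Let $\{\omega_j\}$ be a maximal $4\rho$-separated subset of the unit sphere, and let $x_j=(1-4\rho)\omega_j$. The number of these points is of order $\rho^{1-n}$. A ball of radius $r\ge\rho$ contains at most $C(r/\rho)^{n-1}$ of them. Consequently the balls $T_j=B(x_j,14\rho)\subset B_2$ have bounded overlap, and

$$\sum_j(\rho+|x-x_j|)^{-n}\le C\rho^{-n}\qquad\forall x\in\mathbb R^n.\tag{4.4}$$

Let $\theta\in(0,\frac14)$, to be fixed at the end in terms of $n$ only. Put

$$Z_j=B(x_j,\theta\rho),\qquad Z=\bigcup_jZ_j,\qquad P=\bigcup_jB(x_j,\theta\rho/2).$$

Take $\phi\in C_c^\infty(Z)$ with $0\le\phi\le1$, $\phi=1$ on $P$ and $|D^i\phi|\le C(\theta\rho)^{-i}$ for $i=1,2$. Define

$$\bar y=(1-|x|^2)_+^2\,(1-\phi)+\rho^3\phi.$$

Then $|\Delta\bar y|\le C\theta^{-2}$, and $\rho\le q\le3\rho$ on $Z$. Thus (4.1) and (4.2) hold up to constants. In the rest of the proof we only use

$$\bar y=0\ \text{ outside }B_1,\qquad\bar y\ge s^2\ \text{ on }B_1\setminus Z,\qquad\bar y\ge\rho^3\ \text{ on }Z,\tag{4.5}$$

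and the constants are independent of $\theta$ and $\rho$.

Let $y,\xi,h$ be as in the statement and put $z=y-\bar y$. Note that $z=-\bar y$ where $\xi>0$. Set

$$m_j=\int_{Z_j}\xi,\qquad m=\sum_jm_j,\qquad m'=\int_{\{0<s<\rho\}}\xi.$$

*Step 2: the reaction outside $Z$.* Since $z\ge0$ outside $B_1$, we have $z_-\in H^1_0(B_1)$. For $t>0$ let $w=z_-/(s+t)$ in $B_1$. As $s$ is concave,

$$\int_{B_1}\nabla z_-\cdot\nabla w=\int_{B_1}(s+t)|\nabla w|^2+\frac12\int_{B_1}\nabla s\cdot\nabla(w^2)\ge0.$$

Test $-\Delta z=h+\xi$ with $w$ and use Hardy's inequality in the ball:

$$\int_{B_1}\frac{\xi\bar y}{s+t}\le-\int_{B_1}hw\le2\|h\|_{L^2(B_1)}\|\nabla z\|_{L^2(B_1)}\le\mathcal E.$$

Letting $t\to0$ and using (4.5), we obtain $\int_{B_1\setminus Z}s\,\xi\le\mathcal E$.

Now $q\le0$ outside $B_1$, $q\le-\rho$ on $\{0<s<\rho\}$, $q\le3\rho$ on $Z$, and $q\le s$ on $B_1$. Therefore

$$\int_Bq\xi\le3\rho m-\rho m'+\mathcal E,\qquad\rho\int_{B_1}\xi\le\rho m+\rho m'+\mathcal E.\tag{4.6}$$

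It remains to estimate $\rho m$.

*Step 3: contact in $Z_j$ lowers the mean of $z$.* Call $j$ *active* if $\rho m_j>\int_{T_j}h^2$. By bounded overlap,

$$\rho\sum_{j\text{ not active}}m_j\le C\mathcal E.\tag{4.7}$$

The Fourier transform of $E_\rho$ is nonnegative, since $-\Delta E_\rho$ is the Dirac mass minus a symmetric probability density. It is at most $\int E_\rho\le\rho^2$. So the symmetric form $I(v,w)=\int v\,(E_\rho*w)$ satisfies $0\le I(v,v)\le\rho^2\int v^2$.

Let $\xi_j=\xi\mathbf 1_{Z_j}$ and $h_j=h\mathbf 1_{T_j}$. By (1.11), and since $E_\rho\ge0$ and $\xi\ge\xi_j$,

$$\int\xi_j\,(z-z^{[\rho]})\ge I(\xi_j,\xi_j)+I(\xi_j,h_j)\ge\frac12I(\xi_j,\xi_j)-\frac12I(h_j,h_j)\ge\kappa\rho^{2-n}m_j^2-\frac{\rho^2}2\int_{T_j}h^2.$$

Here $2\kappa$ is the value of $E_1$ on the sphere of radius $2\theta$. Because $n\ge2$, we have $\kappa\to\infty$ as $\theta\to0$.

By (4.5), $\int\xi_jz\le-\rho^3m_j$. Hence for each active $j$ there is $p_j\in Z_j$ such that

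$$-z^{[\rho]}(p_j)\ge\frac{\rho^3}2+\kappa\rho^{2-n}m_j.\tag{4.8}$$

*Step 4: $z$ is almost affine at scale $\rho$.* For active $j$ put $p_j'=p_j+6\rho\omega_j$, $p_j''=p_j+12\rho\omega_j$ and

$$D_jw=w^{[\rho]}(p_j)-2w^{[\rho]}(p_j')+w^{[\rho]}(p_j'').$$

Write $z=v+N$, where $N=\Gamma*(\xi\mathbf 1_{B_1})$.

Outside $B_1$ we have $h+\xi=-\Delta y=0$ a.e. on $\{\xi>0\}\subset\{y=0\}$. Therefore $|\Delta v|\le|h|$ in all of $B_3$. Testing the equation for $z$ with a fixed cut-off function gives $\int_{B_1}\xi\le C\sqrt{\mathcal E}$, so $\|v\|_{L^1(B_3)}\le C\sqrt{\mathcal E}$. Interior regularity yields $\int_{B_2}|D^2v|^2\le C\mathcal E$.

Put $a_j^2=\rho^{-n}\int_{T_j}|D^2v|^2$, with $a_j\ge0$. On the segment $[p_j,p_j'']$ we have $|D^2v^{[\rho]}|\le Ca_j$. Thus

$$|D_jv|\le C\rho^2a_j\le\frac{\rho^3}2+C\rho a_j^2,\qquad\sum_j\rho^na_j^2\le C\mathcal E.\tag{4.9}$$

Next, $|D^2\Gamma^{[\rho]}(x)|\le C(\rho+|x|)^{-n}$, so that $|D_jN|\le C\rho^2\int_{B_1}(\rho+|x-x_j|)^{-n}\xi(x)\,dx$. By (4.4) and (4.6),

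$$\rho^{n-1}\sum_{j\text{ active}}|D_jN|\le C(\rho m+\rho m'+\mathcal E).\tag{4.10}$$

*Step 5: conclusion.* The ball $B(p_j',\rho)$ lies outside $B_1$, so $z^{[\rho]}(p_j')\ge0$. With (4.8) and (4.9) this gives

$$z^{[\rho]}(p_j'')\ge D_jz-z^{[\rho]}(p_j)\ge\kappa\rho^{2-n}m_j-C\rho a_j^2-|D_jN|.$$

The balls $B(p_j'',\rho)$ are disjoint and lie in $\{-10\rho<s<-6\rho\}$, where $z=y\ge0$ and $\mu=-1/\rho$. Multiply the last inequality by $\rho^{n-1}$, sum over the active $j$, and use (4.9) and (4.10):

$$\kappa\rho\sum_{j\text{ active}}m_j\le C_0\Big(-\int_B\mu y+\rho m+\rho m'+\mathcal E\Big),$$

where $C_0$ depends only on $n$. Fix $\theta$ so that $\kappa\ge4C_0$. In view of (4.7),

$$3\rho m\le-\int_B\mu y+\rho m'+C\mathcal E.$$

Inserting this in (4.6) gives $\int_B(\mu y+q\xi)\le C\mathcal E$. ∎

**Theorem 4.2** *Let $n\ge2$, $U_{ad}=L^2(\Omega)$ and $y_b\equiv+\infty$. For every $\Omega$ and $M$ there are $R,c>0$ with the following properties.*

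*(i) For every small $\alpha>0$ there are $f,y_d$, bounded by $R$, such that $V(0)-V(\alpha)\ge c\,\alpha^{3/5}$.*

*(ii) There is a single pair $f,y_d$, bounded by $R$, for which $(\mathcal P)$ has a unique solution and, for every $\delta>0$,*

$$\limsup_{\alpha\to0}\frac{V(0)-V(\alpha)}{\alpha^{3/5+\delta}}=+\infty,\qquad\limsup_{\lambda\to\infty}\lambda^{3/4+\delta}\,\|(Mu^*-\lambda y^*)_+\|=+\infty.$$

*In both cases $J(S(u+f),u)\ge V(0)+\frac M4\|u-u^*\|^2$ for all $u\in L^2(\Omega)$.*

*Proof.-* By (1.8) there is $C_1$ such that $\|S(F+h)-S(F)\|_1\le C_1\|h\|$. Put $\varepsilon=M/(4+4C_1^2)$.

Take disjoint balls $B^k\subset\Omega$, a single one for (i) and a sequence for (ii). Apply Theorem 4.1 in $B^k$. It provides a constant $c_k$ and, for small $\rho_k$, objects $\bar y_k,q_k,g_k,\mu_k,P_k$. Define

$$y^*=\sum_k\bar y_k,\qquad u^*=\frac1M\sum_kq_k,\qquad y_d=y^*+\sum_kg_k,\qquad f=Ay^*-u^*.$$

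By (4.1) the first series converges in $H^2(\Omega)\cap H^1_0(\Omega)$, and $|Ay^*|\le1$. So $f$ and $y_d$ are bounded in terms of $\Omega$ and $M$. Also $y^*=S(u^*+f)$, with $\xi^*=0$.

Let $h\in L^2(\Omega)$, $y=S(u^*+h+f)$, $z=y-y^*$ and $\xi=Az-h$. By (4.1),

$$(g_k,z)-(q_k,h)=(\mu_k,y)+(q_k,\xi).$$

We expand $J$ and sum (4.3) over the disjoint balls:

$$J(y,u^*+h)-J(y^*,u^*)\ge\frac M2\|h\|^2-\varepsilon\big(\|h\|^2+\|z\|_1^2\big)\ge\frac M4\|h\|^2.$$

Thus $u^*$ is the unique solution of $(\mathcal P)$, with the stated growth.

Now let $w_k=u^*\mathbf 1_{P_k}\ge0$. By (4.2), the triple $[y^*,u^*-w_k,w_k]$ is admissible for $(\mathcal P_\alpha)$ with $\alpha=\rho_k^5/M$. Hence

$$V(0)-V(\rho_k^5/M)\ge\frac M2\|w_k\|^2\ge\frac{c_k^3\rho_k^3}{2M}.\tag{4.11}$$

With a single ball and $\rho_1=(M\alpha)^{1/5}$, this proves (i).

For (ii), choose $\rho_k\le\min(c_k^k,1/k)$. The right side of (4.11) is then at least $\rho_k^{3+3/k}/(2M)$, which gives the first upper limit. With $\lambda_k=\frac12\rho_k^{-2+1/k}$, we have $Mu^*-\lambda_ky^*\ge\frac12\rho_k^{1+1/k}$ on $P_k$. So $\|(Mu^*-\lambda_ky^*)_+\|^2\ge\frac14\rho_k^{3+3/k}$, which gives the second. ∎

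**Remark 4.1** *For the data in (ii), no penalty $L\langle\xi,y\rangle^a$ with $a>3/5$ is exact. Nor can the multipliers satisfy $\lambda_\alpha\le C\alpha^{-a}$ for all small $\alpha$, with $0<a<2/5$. Indeed, a solution of (1.5) with $\alpha=\langle\xi,y\rangle>0$ solves $(\mathcal P_\alpha)$ with multiplier $\lambda$. Such a bound would give $W(2\lambda)-W(\lambda)\le\lambda\alpha\le C\lambda^{1-1/a}$ for large $\lambda$. Summing over $2^i\lambda$ would give $V(0)-W(\lambda)\le C\lambda^{1-1/a}$, and then $V(0)-V(\alpha)\le C\alpha^{1-a}$, contrary to (ii).*
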